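# On long memory in moving-average models with bounded feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A moving average with on-off feedback has exponentially decaying autocorrelations. We ask whether this remains true for the Gaussian model $y_n=\mu(y_{n-1})+e_n-\beta e_{n-1}$ with a general bounded feedback $\mu$. The answer depends on the arithmetic of $\beta$. If $|\beta|$ is a Pisot number and $0<\alpha<1$, some piecewise linear $\mu$ yields a causal, absolutely regular, stationary solution with autocorrelations $\rho_k\sim ck^{-\alpha}$, $c>0$. If $|\beta|$ is not 1, a Pisot number or a Salem number, then every absolutely regular stationary solution with piecewise smooth $\mu$ has exponentially decaying autocorrelations. If $|\beta|=1$, an arbitrarily small feedback can give a unique stationary law whose autocorrelations tend to zero arbitrarily slowly.

*Keywords:* ACF; feedback; long memory; moving average; Pisot number; Salem number; stationarity.

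## 1. Introduction

A moving average of finite order forgets each impulse after finitely many steps. Li, Ling and Tong [10] examined what happens when its coefficients are switched by a past observation. For the two-regime threshold moving-average (TMA) model they proved that, under a mild condition on the noise and for all values of the coefficients, there is a unique strictly stationary solution, and that it is a function of present and past impulses. Its autocorrelation function (ACF) need not cut off, and can look like that of a long-memory series. Nevertheless, they showed that the ACF decays exponentially, as does the dependence in the two-dimensional distributions. This leaves open whether a richer controller can give a moving average true long memory.

The related work known to us does not decide this. Threshold models with finitely many regimes are studied by Ling *et al.* [11], Li [9] and Chan and Goracci [1]. The theory of observation-driven models in Douc *et al.* [3] assumes a contraction property. Subgeometric ergodicity is established by Meitz and Saikkonen [12] for autoregressions that are close to a unit root process at large values, and hence have an unbounded regression function. Long memory itself has been obtained from infinitely many lags (Grublytė and Surgailis [6]), from shocks with exogenous heavy-tailed lifetimes (Parke [14]) and from stochastic unit roots (Gouriéroux and Robert [5]).

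In this paper, we keep the order equal to one, the noise i.i.d. Gaussian and the feedback bounded. The series then stays within a fixed distance of a linear Gaussian MA(1) process. We show that it can still have long memory, with any Hurst index in $(1/2,1)$, when the modulus of the moving-average coefficient is a Pisot number, such as 2 or the golden ratio. For piecewise smooth feedback and absolutely regular solutions we prove a converse, which excludes every other modulus except 1 and the Salem numbers. For modulus 1, a different construction gives arbitrarily slow decay together with a unique stationary law.

Several ingredients are borrowed. The separation of digit sums in a Pisot base goes back to Garsia [4], and such bases occur in deterministic control with finitely many inputs (Chitour and Piccoli [2]). The alternative "Pisot or Salem", and its derivation from an expanding conjugate, follow the pattern of Meyer [13] and Schmidt [15]. Our Pisot controller creates, from Gaussian impulses, long-lived shocks of the kind postulated in [14]. The use of fractional parts to obtain a solution that the noise does not determine is the idea behind Tsirelson's equation; see Yor [16].

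Section 2 introduces the model and identifies cases in which short memory persists. Section 3 contains the main results, and Section 4 some remarks. The proofs are in the Appendix.

## 2. Stationary solutions of MA(1) models with bounded feedback

We consider the model
$$
y_n=\mu(y_{n-1})+e_n-\beta e_{n-1},\tag{2.1}
$$
where $\beta\in\mathbb R$, $\mu$ is a bounded Borel function and $\{e_n\}$ is i.i.d. $N(0,\sigma^2)$ with $\sigma>0$. When $\mu$ is a step function with one threshold, (2.1) is a TMA(1) model of [10].

A *solution* is a strictly stationary sequence $\{(y_n,e_n)\}$ satisfying (2.1), in which $e_n$ is independent of $\mathcal F_{n-1}=\sigma(y_j,e_j:j<n)$. It is *causal* if $y_n$ is a measurable function of $e_n,e_{n-1},\dots$. It is *regular* if $\{(y_n,e_n)\}$ is absolutely regular, which is the mixing property supplied by Harris ergodicity. Let $\rho_k$ be the ACF of $\{y_n\}$, and let
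$$
D_k(u,v)=\mathbb P(y_0\le u,y_k\le v)-\mathbb P(y_0\le u)\mathbb P(y_k\le v).
$$
We say that a solution has *short memory* if, for some $\rho\in(0,1)$, we have $\rho_k=O(\rho^k)$ and $D_k(u,v)=O(\rho^k)$ for all $u,v$. These are the conclusions of Theorems 3.1 and 3.2 of [10].

Put $g(y)=\mu(y)-\beta y$ and $z_n=\mu(y_n)-\beta e_n$. Then (2.1) becomes
$$
y_n=z_{n-1}+e_n,\qquad z_n=\beta z_{n-1}+g(y_n),\tag{2.2}
$$
and $\{z_n\}$ is a Markov chain. The two theorems of this section are preparatory and use standard methods.

**Theorem 2.1.** *Model (2.1) always has a solution. If $|\beta|<1$, or if the law of $g(e_1)$ has a nonzero absolutely continuous component, then the solution is unique in law and has short memory.*

**Theorem 2.2.** *Suppose that $|\beta|>1$. Then (2.1) has a solution in which $\{y_n\}$ has the same law as in the model with parameters $(\mu,1/\beta,|\beta|\sigma)$ in place of $(\mu,\beta,\sigma)$. This solution has short memory.*

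We call it the *reflected solution*, and mark quantities related to it by an asterisk. For a linear Gaussian MA(1) process, reflecting the root in this way gives the only stationary law. Under feedback there can be others.

## 3. The ACF of MA(1) models with bounded feedback

A real algebraic integer greater than 1 is a *Pisot number* if all its other conjugates have modulus less than 1. It is a *Salem number* if they all have modulus at most 1 and at least one has modulus 1. Our main result is the following.

**Theorem 3.1.** *Suppose that $|\beta|$ is a Pisot number, $\sigma>0$ and $0<\alpha<1$. There is a bounded piecewise linear function $\mu$, whose break points have only one finite accumulation point, with the following properties.*

(a) *The recursion (2.1), started from $y_{-m}=e_{-m}=0$, converges in probability as $m\to\infty$ to a causal and regular solution.*

(b) *This solution satisfies $k^\alpha\rho_k\to c$ for some $c\in(0,\infty)$.*

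(c) *Its marginal distribution function $F$ differs from that of the reflected solution, $F_*$. For some $c_0>0$ and all $u,v$,*
$$
k^\alpha D_k(u,v)\to c_0\,[F_*(u)-F(u)]\,[F_*(v)-F(v)].
$$

Thus the ACF is not summable and the Hurst index is $1-\alpha/2$. Uniqueness and both exponential bounds of [10] all fail for this controller.

Call $\mu$ *piecewise smooth* if it is continuously differentiable on each of countably many open intervals whose union has a null complement. The next theorem shows that an arithmetic hypothesis is needed in Theorem 3.1.

**Theorem 3.2.** *Suppose that $|\beta|$ is not 1, a Pisot number or a Salem number, and that $\mu$ is bounded and piecewise smooth. Then every regular solution of (2.1) has short memory.*

At modulus 1, uniqueness in law implies no rate of decay at all, however small the feedback.

**Theorem 3.3.** *Suppose that $\beta=\pm1$, $\sigma>0$, $\varepsilon>0$ and $0<\eta_k\to0$. There is a periodic piecewise linear function $\mu$, with countably many pieces and $|\mu|\le\varepsilon$, for which the solution of (2.1) is unique in law and ergodic, $\rho_k\to0$, and*
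$$
\beta^k\rho_k\ge\eta_k\qquad\text{for all large }k.
$$
*This solution is neither causal nor regular.*

We now illustrate the results.

**Example 3.1.** Let $\mu$ be bounded and piecewise smooth. If $\mu'\ne\beta$ at some point of a piece, then $g$ is a local diffeomorphism there and Theorem 2.1 applies. Hence bounded step functions and bounded smooth transition functions give short memory for every $\beta$. Long memory requires a sawtooth with slope exactly $\beta$ on every piece.

**Example 3.2.** Let $\beta=2$. Up to scale and an additive constant, and outside a few short intervals, the controller of Theorem 3.1 feeds back the error made in rounding $2y_{n-1}$. It usually rounds to an integer, but on a rare regime it keeps $\ell$ binary places. The recursion (2.2) shifts these places out one at a time. For about $\ell$ steps the series therefore imitates the reflected solution, which has a different mean.

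A similar controller works for the golden ratio $\beta=1.618\ldots$. By Theorem 3.2, no bounded piecewise smooth controller gives a regular long-memory solution for $\beta=1.6$, $\sqrt2$ or $\pi$.

**Example 3.3.** Let $\langle y\rangle\in[-1/2,1/2)$ be the residue of $y$ modulo 1. Take $\beta=1$ and $\mu(y)=\langle y\rangle$. If $U$ is uniform on $[0,1)$ and independent of the noise, then
$$
y_n=\langle U+e_{n-1}\rangle+e_n-e_{n-1}
$$
is a solution, and $y_n-e_n\equiv U$ modulo 1 for all $n$. The controller of Theorem 3.3 alters this sawtooth on a small set, so that the conserved quantity moves, but very slowly.

## 4. Concluding remarks

For on-off controllers, Li, Ling and Tong obtained uniqueness and exponential decay with no restriction on the coefficients. For general bounded controllers a restriction is unavoidable, even at order one with Gaussian noise. Invertibility, $|\beta|<1$, is sufficient, and it cannot be relaxed to $|\beta|\le1$.

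Two questions remain. We do not know whether a Salem number admits a regular long-memory solution. Nor does Theorem 3.2 cover solutions that are not regular. The examples also require the slope of $\mu$ to equal $\beta$ exactly, and the constant $c$ in Theorem 3.1 is very small. They mark the limits of general theorems and are not proposed as models for data.

## Appendix: Proofs of theorems

Write $b=|\beta|$ and $M=\sup|\mu|$. Let $\varphi$ be the $N(0,\sigma^2)$ density, $\Phi$ the standard normal distribution function and $d_{TV}$ the total variation distance. The constant $C$ may change from line to line. The chain $\{z_n\}$ has kernel
$$
Ph(z)=\int h(\beta z+g(y))\,\varphi(y-z)\,dy,
$$
and laws of solutions correspond to invariant probability measures of $P$. After at least one step from any initial state,
$$
|z_n|\le M+b|e_n|.\tag{A.1}
$$

We use the following comparison several times. If chains started from $z$ and $z'$ produce the same $y_1,\dots,y_n$, then their states at time $j\le n$ differ by $\beta^j(z-z')$. For a fixed initial state, the map from $(y_1,\dots,y_n)$ to $(e_1,\dots,e_n)$ is a triangular bijection preserving Lebesgue measure. Changing the initial state translates its image by a fixed vector. So the two laws of $(y_1,\dots,y_n)$ are at distance
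$$
d_{TV}=2\Phi(\Delta/2)-1\le\Delta,\qquad \Delta^2=\sigma^{-2}(z-z')^2\sum_{j=0}^{n-1}\beta^{2j}.\tag{A.2}
$$

### A.1. Proof of Theorem 2.1

The kernel $P$ is Feller, and the measures $P(z,\cdot)$ form a tight family by (A.1). Hence an invariant law exists.

For the other assertions, it suffices to find $\rho<1$ such that the oscillation of $P^nh$ is $O(\rho^n)$ for every bounded Lipschitz $h$. This gives uniqueness. It also gives short memory, because
$$
\mathbb E(y_k\mid\mathcal F_0)=P^{k-2}h_1(z_0),\qquad \mathbb P(y_k\le v\mid\mathcal F_0)=P^{k-1}h_2(z_0),
$$
where $h_1(z)=\mathbb E\mu(z+e_1)$ and $h_2(z)=\Phi((v-z)/\sigma)$ are bounded and Lipschitz.

Suppose that $b<1$. We use the coupling method of [7]. Choose $\delta>0$ with $\lambda=b+\delta/\sigma<1$, and put $d(z,z')=\min(1,|z-z'|/\delta)$. If $|z-z'|<\delta$, then (A.2) provides a coupling with $\mathbb Ed(z_1,z_1')\le\lambda d(z,z')$. In particular, $P$ does not increase $d$-Lipschitz constants.

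For arbitrary $z,z'$, one step with a common impulse gives $|z_1-z_1'|\le2M$. Choose $N$ with $2Mb^N\le\delta/2$. By (A.2), the next $N$ observations can be made equal with probability at least some $\eta>0$ independent of $z,z'$. Then $\mathbb Ed(z_{N+1},z'_{N+1})\le1-\eta/2$. So $P^{N+1}$ contracts $d$-Lipschitz constants by the factor $\max(\lambda,1-\eta/2)$, as required.

Suppose next that $b\ge1$ and that $g(e_1)$ has an absolutely continuous component. Let $\Gamma_R$ be the image under $g$ of Lebesgue measure on $[-R,R]$. For fixed $n$ and $R$, uniformly for $z$ in a compact set, $P^n(z,\cdot)$ dominates a positive multiple of the image of $\Gamma_R^{\otimes n}$ under
$$
(d_0,\dots,d_{n-1})\mapsto\beta^nz+\sum_{j<n}\beta^jd_j.
$$
For large $R$, the measure $\Gamma_R$ dominates a nonzero bounded density. A convolution of two such densities is continuous, so the image measure of $d_1+\beta d_2$ dominates a multiple of Lebesgue measure on an interval. Since $b\ge1$, for some large odd $n$ the image measure of $\sum_{j=1}^{n-1}\beta^jd_j$ does so on an interval of radius $M+b+1$. Let $x$ be its centre.

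Enlarge $R$ if necessary, and take $d_0=g(y)$ with $|y-(\beta^nz+x)/\beta|\le1$. Then $|\beta^nz+x+d_0|\le M+b$. Thus $P^n(z,\cdot)$ dominates a fixed multiple of Lebesgue measure on $[-1,1]$ for all $z$ in the compact set. By (A.1), $P^{n+1}(z,\cdot)$ does so for all $z$. Doeblin's theorem completes the proof. ∎

### A.2. Proof of Theorem 2.2

Put $s^2=(\beta^2-1)\sigma^2$. If $z_0\sim N(m_0,s^2)$, then $y_1\sim N(m_0,\beta^2\sigma^2)$. Given $y_1$, the state $z_1=\mu(y_1)-\beta e_1$ is $N(m_1,s^2)$, where
$$
m_1=\mu(y_1)-\beta^{-1}(y_1-m_0).
$$
By induction, $(y_n,m_n)$ follows (2.2) for the parameters $(\mu,1/\beta,b\sigma)$. Let $\tilde\nu$ be the invariant law of $m_n$. Then $\nu_*=\tilde\nu*N(0,s^2)$ is invariant for $P$, and Theorem 2.1 gives short memory. ∎

The density of $\nu_*$ is at most $1/s$. We shall also need the following fact. If $V(p)$ denotes the variation of a probability density $p$, then
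$$
\sup\{d_{TV}(pP^n,\nu_*):V(p)\le n^7\}\to0.\tag{A.3}
$$
Indeed, $m_n$ converges weakly to $\tilde\nu$ from every $m_0$, by Section A.1. Scheffé's lemma then gives $pP^n\to\nu_*$ in $L^1$ when $p$ is the $N(m_0,s^2)$ density. Translates of a Gaussian density span a dense subspace of $L^1$, and $P$ is an $L^1$ contraction. So the convergence holds for every density, uniformly on compact subsets of $L^1$.

The density $pP$ is the integral over $y$ of the images of $p(z)\varphi(y-z)$ under $z\mapsto\beta z+g(y)$. This gives an inequality of Lasota–Yorke type [8]:
$$
V(pP)\le b^{-1}\{V(p)+\|\varphi'\|_1\}.
$$
After $\lfloor n/2\rfloor$ steps, the densities in (A.3) therefore have uniformly bounded variation. They are tight by (A.1), so they lie in a compact subset of $L^1$. This proves (A.3).

### A.3. Proof of Theorem 3.1

By rescaling $y_n$ and $e_n$, it suffices to treat one value of $\sigma$, which we take small.

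*Step 1: the controller.* Let $\kappa\in(0,1)$ bound the moduli of the other conjugates of $\beta$. For $x\in\mathbb Z[\beta]$, let $\|x\|$ be the largest modulus of its images under the non-identity embeddings of $\mathbb Q(\beta)$ in $\mathbb C$. Set $\|x\|=0$ if $\beta\in\mathbb Z$. Then $\|\beta x\|\le\kappa\|x\|$. Put
$$
\Lambda(K)=\{x\in\mathbb Z[\beta]:\|x\|\le K\}.
$$
The algebraic norm of a nonzero algebraic integer has modulus at least 1. Hence distances between distinct points of $\Lambda(K)$ are bounded away from zero. Set
$$
K_0=\frac b{1-\kappa},\qquad K_1=1+\frac{K_0}{1-\kappa},\qquad K_2=K_1\sum_{j\ge0}\kappa^{\sqrt j/2}.
$$
Let $Q(t)$ be the point of $\Lambda(K_0)$ nearest to $t$, with ties broken downwards. Truncating the greedy base-$b$ expansion of $|t|$ at the units place shows that $|Q(t)-t|\le1$.

Let $S$ be the finite set $\Lambda(K_1)\cap[-4,4]$. Let $\delta\in(0,1]$ be a lower bound for distances between distinct points of $\Lambda(K_2)$. None of these objects depends on $\sigma$. Put $a=\sqrt\sigma$ and assume that $(2b+2)a<\delta$.

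For $s\in S$, call $[s-a,s+a]$ the *cell* of $s$. The cells are disjoint and lie in $(-5,5)$. Define the *level* of $y$ by $\ell(y)=\lfloor(y-5)^{-1/(1+\alpha)}\rfloor$ on $(5,6]$ and $\ell(y)=0$ elsewhere. Thus $\{\ell\ge i\}=(5,5+i^{-1-\alpha}]$ for integers $i\ge1$. Set $\mu(y)=\beta y+g(y)$, where
$$
g(y)=\begin{cases}-\beta s,&\text{if $y$ is in the cell of $s$},\\[2pt] \beta^{-\ell(y)}Q\big(\beta^{\ell(y)}(2-\beta y)\big),&\text{if $y$ is in no cell}.\end{cases}
$$
Then $|\mu|\le ba$ on the cells, and $|\mu(y)-2|\le b^{-\ell(y)}$ off them. Hence $M\le3$. Also $\mu(0)=0$, the break points accumulate only at 5, and $\beta^{\ell(y)}g(y)\in\Lambda(K_1)$ for every $y$.

*Step 2: returns to rest.* Put $\ell^+=\ell+\lceil\sqrt\ell\,\rceil$, and attach to the chain the counter
$$
R_n=\max\{R_{n-1}-1,\ \ell^+(y_n)\}.
$$
Say that the chain is *at rest* if $(z_n,R_n)=(0,0)$. For a chain started at rest,
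$$
R_n=0\quad\Longrightarrow\quad z_n\in\Lambda(K_2).\tag{A.4}
$$
To see this, write $z_n=\sum_j\beta^jg(y_{n-j})$. If $R_n=0$, then $\ell^+(y_{n-j})\le j$ for each $j$, which implies $j-\ell(y_{n-j})\ge\sqrt j/2$. So the $j$th term lies in $\Lambda(K_1\kappa^{\sqrt j/2})$.

Call $e_n$ *quiet* if $|e_n|\le a$. This has probability at least $1-\sigma$. If $e_n$ and $e_{n+1}$ are quiet, then $|z_n|<4$ and $|y_{n+1}|<4$, so $y_{n+1}$ has level 0. We claim that, for some $N$ independent of $\sigma$,
$$
R_n=0\ \text{ and }\ e_n,\dots,e_{n+N}\text{ quiet}\quad\Longrightarrow\quad\text{rest at time }n+N.\tag{A.5}
$$
During such a run the counter stays at 0. If $z_i\in S$, then $y_{i+1}$ is in the cell of $z_i$, and $z_{i+1}=0\in S$. Otherwise $z_i\in\Lambda(K_2)\setminus S$ by (A.4). Then $y_{i+1}$ is in no cell, and $\|z_{i+1}\|\le\kappa\|z_i\|+K_0$. A bounded number of steps of this second kind gives $\|z_i\|\le K_1$, and hence $z_i\in S$. This proves (A.5).

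*Step 3: coupling and part (a).* Since $\varphi$ is bounded and $\ell^+\le2\ell$,
$$
\mathbb P(\ell^+(y_n)\ge i\mid\mathcal F_{n-1})\le Ci^{-1-\alpha},\qquad i\ge1.\tag{A.6}
$$
Consider two chains satisfying (A.4) and driven by the same impulses after time 0. Let $r_n$ be the larger of their counters. Let $T$ be the first $n\ge0$ at which both are at rest; they coincide from then on.

By (A.6), for a sufficiently large integer $\bar r$,
$$
\mathbb E(r_{n+1}\mid\mathcal F_n)\le r_n-\tfrac12+C\,\mathbf 1(r_n\le\bar r).
$$
For large $\bar r$ it is also true that, when $r_n\le\bar r$, the event that $e_{n+1}$ is quiet and $r_{n+1}\le\bar r$ has conditional probability at least $1/2$. A further $\bar r+N$ quiet impulses then put both chains at rest, by (A.5). So the expected number of visits to $\{r_n\le\bar r\}$ before $T$ is bounded. Summing the drift inequality up to $T$ gives
$$
\mathbb E(T\mid\mathcal F_0)\le C(1+r_0).\tag{A.7}
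$$
At time $r_0$ the initial counters have run out. By (A.6), the larger counter at that time has conditional mean at most $C\sum_{j<r_0}(1+j)^{-\alpha}$. Applying (A.7) from that time, with Markov's inequality, gives
$$
\mathbb P(T>k\mid\mathcal F_0)\le\frac{C(1+r_0)^{1-\alpha}}{k-r_0}\qquad\text{on }\{r_0<k\}.\tag{A.8}
$$

For chains started at rest, (A.6) gives $\mathbb P(R_n\ge i)\le Ci^{-\alpha}$, whatever the starting time. By (A.7), the chains started at rest at times $-m'<-m$ therefore agree at a fixed time $n$ with probability tending to 1 as $m\to\infty$, uniformly in $m'$.

Their limit is a causal solution. It satisfies (A.4), and $R_0=\sup_{j\ge0}\{\ell^+(y_{-j})-j\}<\infty$. Since $\mu(0)=0$, the initial values in (a) correspond to starting at rest.

From now on $\{y_n\}$ is this solution, and $\{y_n'\}$ is the series started at rest at time 0 with the same impulses. Thus $r_0=R_0$. The sequence $\{(y_n',e_n):n\ge1\}$ is independent of $\mathcal F_0$, and $y_n'=y_n$ for $n>T$. Since $T$ is finite, the solution is regular. This proves (a).

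*Step 4: the two solutions have different means.* In this step the constants do not depend on $\sigma$. The density $f(y)=\mathbb E\varphi(y-z_0)$ of $y_1$ is continuous and positive. By (A.1), on $[5,6]$,
$$
f\le\varphi(1)+\varphi(0)\mathbb P(b|e_0|>1)=O(\sigma).
$$
Hence $\mathbb P(R_0>0)\le\sum_{j\ge0}\mathbb P(\ell^+(y_0)>j)=O(\sigma)$. By (A.5), $\mathbb P(z_0\ne0)=O(\sigma)$. With (A.1) this gives $\mathbb Ey_0=\mathbb Ez_0=O(\sigma)$.

For the reflected solution, let $p_*$ be the probability that $y_0$ is in no cell. Suppose that $y_0,\dots,y_n$ all lie in cells and that $e_0,\dots,e_n$ are quiet. Then $|z_i|\le2ba$ for $0\le i\le n$, and $|y_i|\le(2b+1)a<\delta-a$ for $1\le i\le n$. So $y_1,\dots,y_n$ lie in the cell of 0. It follows that $z_n=\beta^nz_0$ and $|z_0|\le b^{-n}$.

Take $n=\lceil2\log(1/\sigma)/\log b\rceil$. The density of $\nu_*$ is $O(1/\sigma)$, so the event just considered has probability $O(\sigma)$. Thus $(n+1)(p_*+\sigma)\ge1-O(\sigma)$. Since $\mu\ge1$ off the cells, for small $\sigma$ and some $c_1>0$,
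$$
\mathbb E_*y_0=\mathbb E_*\mu(y_0)\ge p_*-b\sqrt\sigma\ge\frac{c_1}{\log(1/\sigma)}.
$$
We now fix $\sigma$ so small that $\mathbb E_*y_0>\mathbb Ey_0$.

*Step 5: the covariances.* Let $h_1,h_2$ be both the identity, or both indicators of half-lines $(-\infty,u]$. Put $\Delta_i=\mathbb E_*h_i(y_0)-\mathbb Eh_i(y_0)$ and $c_0=f(5)/\alpha$. In view of Step 4, parts (b) and (c) follow from
$$
k^\alpha\operatorname{Cov}(h_1(y_0),h_2(y_k))\to c_0\Delta_1\Delta_2.\tag{A.9}
$$
The covariance equals $\mathbb EW$, where
$$
W=\{h_1(y_0)-\mathbb Eh_1(y_0)\}\{h_2(y_k)-h_2(y_k')\}.
$$
For $k\ge2$ we have $|y_k-y_k'|\le2M$. So $|W|\le Z:=C(1+|e_0|+|e_{-1}|)$, and $W=0$ if $T<k$. Fix $\epsilon\in(0,1/2)$. By (A.8) and dominated convergence,
$$
k^\alpha\,\mathbb E[|W|;R_0\le(1-\epsilon)k]\le\frac C\epsilon\,\mathbb E\Big[Z\Big(\frac{1+R_0}k\Big)^{1-\alpha};R_0<k\Big]\to0.
$$

The remaining event is the union over $j\ge0$ of $B_j=\{\ell^+(y_{-j})>j+(1-\epsilon)k\}$. For $j\ge\epsilon k$, put
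$$
G_j=\{j+(1+\epsilon)k\le\ell(y_{-j})\le j^2\}\subset B_j,
$$
and let $G_j$ be empty otherwise. Both $\mathbb P(\ell(y_0)\ge i)$ and $\mathbb P(\ell^+(y_0)\ge i)$ are asymptotic to $f(5)i^{-1-\alpha}$. Therefore
$$
k^\alpha\sum_j\mathbb P(B_j)\to c_0(1-\epsilon)^{-\alpha},\qquad k^\alpha\sum_j\mathbb P(G_j)\to c_0(1+2\epsilon)^{-\alpha}.\tag{A.10}
$$
Moreover,
$$
\Big|\mathbf 1_{\cup_jB_j}-\sum_j\mathbf 1_{G_j}\Big|\le\sum_j\mathbf 1_{B_j\setminus G_j}+\sum_{i<j}\mathbf 1_{G_i\cap G_j}.
$$
The last sum has mean $O(k^{-2\alpha})$ by (A.6). The variable $Z$ is independent of the events with indices at least 2. For $j=0,1$, the Cauchy–Schwarz inequality gives $\mathbb E[Z;B_j]=O(k^{-(1+\alpha)/2})=o(k^{-\alpha})$. Hence, with $C$ independent of $\epsilon$,
$$
\limsup_{k\to\infty}k^\alpha\Big|\mathbb EW-\sum_j\mathbb E[W;G_j]\Big|\le C\epsilon.\tag{A.11}
$$

It remains to show that $\mathbb E(W\mid H)\to\Delta_1\Delta_2$, uniformly over the events $H=\{\ell(y_{-j})=l\}$ with $j\ge\epsilon k$ and $j+(1+\epsilon)k\le l\le j^2$.

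On $H$ we have $|z_{-j}-\zeta|\le b^{-l}$, where $\zeta=2-\beta e_{-j}$. The set $A=\{\ell=l\}$ is an interval in $[5,6]$ with length of order $l^{-2-\alpha}$. Given $H$, the density of $e_{-j}$ is
$$
x\mapsto\mathbb E[\varphi(x)\mathbf 1(z_{-j-1}+x\in A)]/\mathbb P(H).
$$
Its variation is at most $2\varphi(0)/\mathbb P(H)\le Cl^3\le Cj^6$. By (A.3), a chain started from $\zeta$ at time $-j$ has, at time $-1$, a conditional law within $o(1)$ of $\nu_*$. By (A.2), replacing $\zeta$ by $z_{-j}$ changes the law of the observations up to time $k$ by at most $Cb^{j+k-l}\le Cb^{-\epsilon k}$.

Thus the law of $(y_0,y_k)$ given $H$ is within $o(1)$, in total variation, of its law under the reflected solution. Under both laws, all moments are uniformly bounded because $|y_n|\le M+|e_n|+b|e_{n-1}|$. The reflected solution has short memory, so
$$
\mathbb E\big[\{h_1(y_0)-\mathbb Eh_1(y_0)\}h_2(y_k)\mid H\big]\to\Delta_1\mathbb E_*h_2(y_0).
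$$
The variable $y_k'$ is independent of $\mathcal F_0$, and $\mathbb Eh_2(y_k')\to\mathbb Eh_2(y_0)$. So the same expression with $y_k'$ in place of $y_k$ tends to $\Delta_1\mathbb Eh_2(y_0)$. Both limits are uniform in $H$, and their difference is $\Delta_1\Delta_2$. Combining this with (A.10) and (A.11), and letting $\epsilon\to0$, proves (A.9). ∎

### A.4. Proof of Theorem 3.2

By Theorem 2.1 and Example 3.1, we may assume that $b>1$ and that $g$ is constant on each piece. We show that there is then no regular solution.

Let $D$ be the countable set of these constants. The measure $P(z,\cdot)$ is carried by $\beta z+D$ and charges each of its points. Since $|g(y)+\beta y|\le M$, every real number is within $M+1$ of a point of $D$.

Suppose that a regular solution exists, and let $\nu$ be the law of $z_0$. Then $\int d_{TV}(P^n(z,\cdot),\nu)\,\nu(dz)\to0$. Each $P^n(z,\cdot)$ is purely atomic, and hence so is $\nu$. Its set $X$ of atoms satisfies $\beta X+D\subset X$. Every point of $X$ is recurrent, by Poincaré's theorem. Fix distinct $x,x'\in X$ and put $\delta=x'-x$.

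We choose an absolute value $|\cdot|_v$ on $\mathbb Q(\beta)$ with $|\beta|_v>1$, as follows.

- If $\beta$ is not an algebraic integer, take a non-archimedean one. For transcendental $\beta$, it is given by the degree of rational functions.
- Otherwise, the hypothesis gives a conjugate $\gamma\ne\beta$ with $|\gamma|>1$. Take the modulus under the embedding $\beta\mapsto\gamma$.

Let $\psi:\mathbb R\to\mathbb Q(\beta)$ be a $\mathbb Q(\beta)$-linear map with $\psi(\delta)=1$. It will be evaluated only on a countable set.

*Step 1: $|\psi|_v$ is bounded on bounded subsets of $X$.* Let $R=M+bt$ with $t$ large. For $|z_0|\le R$, let $\tau$ be the first $n\ge1$ with $|z_n|\le R$, and call $(y_1,\dots,y_\tau)$ a *block*. We first show that one finite measure $\Gamma$ dominates the law of the block for all such $z_0$.

On $\{\tau=n\}$, (A.1) gives $|e_j|>t$ for $1\le j<n$. Take a $b^{-n}$-net of $[-R,R]$ with at most $Cb^n$ points. Let $e_j^w$ be the impulses computed from $y_1,\dots,y_n$ and the initial state $w$. For the net point $w$ nearest to $z_0$, we have $|e_j^w-e_j|\le1$ for $j\le n$. With $\bar\varphi(e)=\sup_{|u|\le1}\varphi(e+u)$, the density of the block on $\mathbb R^n$ is therefore at most
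$$
\sum_w\bar\varphi(e_n^w)\prod_{j<n}\bar\varphi(e_j^w)\mathbf 1(|e_j^w|>t-1).
$$
This function does not depend on $z_0$. Its integral is at most $Cb^n\big(\int_{|e|>t-1}\bar\varphi\big)^{n-1}$, which is summable in $n$ for large $t$. This defines $\Gamma$.

Now let $z_0\in X\cap[-R,R]$. By (2.2),
$$
\psi(z_\tau)=\beta^\tau\{\psi(z_0)+U\},\qquad U=\sum_{j=1}^\tau\beta^{-j}\psi(g(y_j)),
$$
and $U$ depends on the block alone. Let $\xi_i$ be the value of $|\psi|_v$ after $i$ successive blocks. Choose $\theta\in(0,1)$ with $\lambda=(1-\theta)|\beta|_v>1$. Call block $i+1$ *bad* if its $U$ satisfies $|U|_v\in[\theta\xi_i,2\xi_i]$. If it is not bad, then $\xi_{i+1}\ge\lambda\xi_i$.

Suppose that $\xi_0>0$. Up to the first bad block, the $\xi_i$ grow geometrically, so the intervals $[\theta\xi_i,2\xi_i]$ cover any point a bounded number of times. Summing the conditional probabilities of a first bad block gives
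$$
\mathbb P(\text{some block is bad})\le C\,\Gamma(|U|_v\ge\theta\xi_0).
$$
If $\xi_0$ were large enough, this would be less than 1. With positive probability the chain would then never return to $z_0$, contradicting recurrence. So $\xi_0$ is bounded on $X\cap[-R,R]$.

*Step 2: a contradiction.* Let $u,u'\in X$ with $|u-u'|\le r$. Choose $d\in D$ with $|\beta u+d|\le M+1$, and apply Step 1 to $\beta u+d$ and $\beta u'+d$. This bounds $|\psi(u)-\psi(u')|_v$ by a constant depending only on $r$.

For each real $t$, choose $u_t\in X$ within $M+1$ of $t$, and put $h(t)=\psi(u_t)$. Apply the same $n\ge1$ maps $z\mapsto\beta z+d$, $d\in D$, to both $x$ and $x'$. A suitable choice of the last map gives $u\in X$ within $M+1$ of $t$ such that $u+\beta^n\delta\in X$. Hence, for one constant $C$ and all $t,t',n$,
$$
|h(t)-h(t')|_v\le C\ \text{ if }|t-t'|\le1,\qquad |h(t+\beta^n\delta)-h(t)-\beta^n|_v\le C.\tag{A.12}
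$$
In the non-archimedean case, the first inequality makes $h$ bounded. This contradicts the second as $n\to\infty$.

In the archimedean case, regard $h$ as complex-valued through the embedding. Summing the second inequality along a progression with step $|\beta^n\delta|$, and using the first for the remainder, we get
$$
\limsup_{t\to\infty}\Big|\frac{h(t)}t-\frac{\gamma^n}{\beta^n\delta}\Big|\le\frac C{|\beta^n\delta|}.
$$
Comparing $n$ with $n+1$ gives $|\gamma|^n|1-\gamma/\beta|\le2C$ for all $n$. This is impossible, since $|\gamma|>1$ and $\gamma\ne\beta$. ∎

### A.5. Proof of Theorem 3.3

By rescaling, it suffices to construct $\mu$ with $|\mu|\le1/2$ for every $\sigma>0$. Suppose first that $\beta=1$. Identify $[-1/2,1/2)$ with the circle $\mathbb T=\mathbb R/\mathbb Z$.

*Step 1: the controller.* For $j\ge2$, let $0<p_j\le2^{-j-3}$ and $I_j=(2^{-j-1},2^{-j-1}+p_j)$. The intervals $\pm I_j$ and $\pm(I_j+2^{-j})$ are all disjoint. Let $s$ be the map of $\mathbb T$ that swaps $I_j$ with $I_j+2^{-j}$ by translation, does the same for their mirror images, and fixes all other points. Put $\mu(y)=s(\langle y\rangle)$. This function is odd almost everywhere.

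The residues $c_n=\langle z_n\rangle$ form a Markov chain on $\mathbb T$, with
$$
c_n=s(c_{n-1}+e_n)-e_n.
$$
For each $e$, the map $c\mapsto s(c+e)-e$ is a measure-preserving involution. So the kernel $\Pi$ of this chain preserves Lebesgue measure and is self-adjoint on $L^2(\mathbb T)$.

Let $0<w_-\le w_+$ be bounds for the density of $\langle e_1\rangle$. From any state, a swap of index greater than $j$ has probability at most $t_j=4w_+\sum_{i>j}p_i$. We require $t_1\le1/2$. The chain then stays put with probability at least $1/2$, so the spectrum of $\Pi$ lies in $[0,1]$.

If swaps of index greater than $j$ are suppressed, the chain is doubly stochastic on each coset of $2^{-j}\mathbb Z/\mathbb Z$. It stays put with probability at least $1/2$, and moves by $2^{-j}$ with probability at least $w_-p_j$. So there is $N_j$, depending only on $j$, $p_j$ and $\sigma$, such that after $N_j$ steps its law is within $1/j$ in total variation of the uniform law on the coset.

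Put $d_j=(2\pi2^j)^{-1}\exp(-2\pi^2\sigma^24^j)$ and $V=2\sigma^2+1/12$. Choose $n_2<n_3<\cdots$ such that
$$
\max(4/n,\,2V\eta_{n+1})\le d_j^2/4\qquad\text{for all }n\ge n_j.\tag{A.13}
$$
Finally, choose $p_2,p_3,\dots$ successively, so small that $t_1\le1/2$ and
$$
t_jN_j\le1/j,\qquad t_jn_{j+1}\le d_j/2,\qquad j\ge2.\tag{A.14}
$$
This is possible because $t_j$ involves only the $p_i$ with $i>j$.

*Step 2: uniqueness.* By (A.14), $\Pi^{N_j}(c,\cdot)$ is within $2/j$ of the uniform law on $c+2^{-j}\mathbb Z/\mathbb Z$. So $\Pi^{N_j}h\to\int h$ uniformly for continuous $h$. Since $\Pi$ contracts the supremum norm, $\Pi^nh\to\int h$ uniformly too. By approximation, the convergence holds in $L^2$ for every $h\in L^2$.

The pair $(y_n,e_n)$ is a function of $(c_{n-2},e_{n-1},e_n)$. Hence the solution is unique in law and ergodic. By the Feller property, $z_n$ converges weakly to its stationary law from every initial state.

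In the solution, $c_{-m}$ is uniform and independent of the later impulses, and each subsequent step preserves Lebesgue measure. Letting $m\to\infty$, we see that each $c_n$ is uniform and independent of the entire noise sequence. The same is then true of
$$
v_n=\mu(y_n)=\langle c_n+e_n\rangle.
$$
Since $y_{n+1}=v_n+e_{n+1}-e_n$, the solution is not causal, and $\operatorname{Var}y_n=V$. It is not regular, because $\Pi^n(c,\cdot)$ is purely atomic.

*Step 3: the ACF.* Write $(\cdot,\cdot)$ for the inner product of $L^2(\mathbb T)$. Put $f(c)=\mathbb E\langle c+e_1\rangle$ and $\tilde f(c)=\mathbb E\mu(c+e_1)$. Then $\mathbb E(v_1\mid c_1)=f(c_1)$ and $\mathbb E(v_1\mid\mathcal F_0)=\tilde f(c_0)$. By Step 2, for $n\ge1$,
$$
\operatorname{Cov}(y_0,y_{n+1})=\mathbb Ev_0v_{n+1}=(\Pi^nf,\tilde f).
$$
This tends to zero because $\int f=0$.

Let $q_n=(\Pi^nf,f)\ge0$ and $h=\Pi^nf$. The Cauchy–Schwarz inequality gives
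$$
|(h,f-\tilde f)|^2=\big|\mathbb E[\{h(c_1)-h(c_0)\}v_1]\big|^2\le\tfrac16\,(h,(I-\Pi)h)\le q_n/n.
$$
The last step uses the spectral theorem and the bound $\lambda^n(1-\lambda)\le1/n$ on $[0,1]$. Hence
$$
\operatorname{Cov}(y_0,y_{n+1})\ge q_n-(q_n/n)^{1/2}.\tag{A.15}
$$

The character $\chi_j(c)=\exp(2\pi\mathrm i2^jc)$ is unchanged by swaps of index at most $j$. So $\|\Pi^n\chi_j-\chi_j\|_\infty\le2nt_j$. The Fourier series of the sawtooth gives $|(f,\chi_j)|=d_j$, and $|f|\le1/2$. For $n_j\le n\le n_{j+1}$, (A.14) now yields
$$
q_n\ge q_{2n}=\|\Pi^nf\|_2^2\ge|(f,\Pi^n\chi_j)|^2\ge(d_j-nt_j)^2\ge d_j^2/4.
$$
By (A.13) and (A.15), $\rho_{n+1}\ge q_n/(2V)\ge\eta_{n+1}$ for all $n\ge n_2$.

*Step 4: the case $\beta=-1$.* Use the feedback $-\mu$. One step of the new state chain is one step of the old chain followed by a change of sign. Since $\mu$ is odd and the noise is symmetric, the two chains have the same two-step kernel. Uniqueness and ergodicity therefore follow from the weak convergence in Step 2.

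By uniqueness, the solution for $\beta=1$ is symmetric in law. So $\{((-1)^ny_n,(-1)^ne_n)\}$ is strictly stationary, and it solves the new model. It is neither causal nor regular, and its ACF is $(-1)^k\rho_k$. ∎
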